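\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Conv}{\mathop{\rm Conv}}
\newcommand{\eop}{\ \hfill$\square$\par\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Constant Depth Decision Rules via test trajectories:\\ a short proof of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Guigues, Juditsky and Nemirovski on Constant Depth Decision Rules. Consider an $N$-stage problem with at most $n$ decisions, $m$ linear constraints and $d$ scenarios per stage. The theorem says that the feasible rules of depth $\mu$ are described by an explicit linear system of size $O(1)(m+n)N^2d^\mu$, both for discrete and for polytopic uncertainty. We show that it is enough to add a slack rule with nonnegative coefficients and to write the original constraints, now as equations, along at most $Nd^\mu$ fixed trajectories. The proof is one telescoping identity, used once in each direction. It needs no recursion over the stages, no duality and no case distinction, and the same system serves both types of uncertainty.
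\end{abstract}

\section{Introduction}

The constraints of a multistage problem under uncertainty must hold along every trajectory of disturbances, and the number of trajectories grows exponentially with the horizon. A standard remedy is to restrict the policies to a parametric family for which feasibility has a compact description. Affine rules \cite{BGGN,KWG} are the best known such family, and richer ones can be obtained by lifting \cite{GWK}.

Guigues, Juditsky and Nemirovski \cite{GJN} introduced {\em Constant Depth Decision Rules} (CDDRs), in which a decision is a sum of functions of $\mu$ consecutive disturbances. Their main result is an exact polyhedral representation, of size $O(1)(m+n)N^2d^\mu$, of the set of feasible CDDRs. They expand each constraint in the coefficients of the rule and encode its worst case by the inequalities of backward Dynamic Programming. They then reduce polytopic uncertainty to discrete uncertainty by two propositions and a change of variables. We know of no later simplification of this proof.

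In this note, we obtain the same result from a simpler system. Its ingredients have well-known relatives. Treating the slack as one more decision rule is standard, see, e.g., \cite{KWG}. That a positive sum of local functions on a chain or a tree is also a sum of positive local functions is known in sparse polynomial optimization, where it is proved by induction on the blocks \cite[Lemma 3]{GNS}. The same fact underlies Schlesinger's equivalent transformations and the max-marginal factorization of graphical models \cite{Werner,WJW}. Recovering a sum of local functions from its values near a reference point is the idea behind Brook's lemma and the Hammersley--Clifford parameterization \cite{Brook,Besag,AKN}. Imposing a positivity certificate at sample points, instead of comparing coefficients, is done for sums of squares in \cite{LP} and, in the sparse case, in \cite{NR}. We use none of these results as a black box. What we contribute is the following.
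\begin{itemize}
\item We observe that splitting into nonnegative terms and recovery from a few values are two instances of a single cancellation (Lemma \ref{lem}). These two instances are the two directions of the theorem.
\item We obtain a representation which consists of the original constraints, written along fixed test trajectories, and of sign conditions. It requires only the values of the right-hand sides along these trajectories, and it applies directly to polytopic uncertainty.
\end{itemize}
Section \ref{sec:disc} treats discrete uncertainty and Section \ref{sec:poly} polytopic uncertainty. The whole proof is in Sections \ref{sec:proof} and \ref{sec:proof2}. Section \ref{sec:ill} contains an example and a comparison with the earlier arguments.

\section{Rules of fixed memory under discrete uncertainty}\label{sec:disc}

\subsection{The problem}

We work in the setting of \cite{GJN}. At stage $t=1,\dots,N$ a disturbance $\xi_t$ is revealed, and a decision $x_t\in\bR^{n_t}$ is chosen as a function of $\xi^t=(\xi_1,\dots,\xi_t)$.
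\begin{enumerate}
\item[{\bf A.1.}] The trajectory $\xi=\xi^N$ ranges over $D=D_1\times\dots\times D_N$, where $D_t=\{1,\dots,d_t\}$.
\item[{\bf A.2.}] A policy is feasible if, along every trajectory,
\begin{equation}\label{con}
\sum_{\tau=1}^tA^{t\tau}x_\tau(\xi^\tau)\le b_t(\xi^t)\in\bR^{m_t},\qquad t=1,\dots,N.
\end{equation}
\end{enumerate}
Throughout, $n_t\le n$, $m_t\le m$ and $d_t\le d$. Inequalities between vectors and minima of vectors are taken entrywise.

\paragraph{Preliminaries: windows and additive functions.}
Fix an integer $\mu\ge1$. The $s$-th {\sl window} is the set of stages $r\ge1$ with $s-\mu<r\le s$. We write $\xi_{[s]}$ for the part of $\xi$ in this window. It takes at most $d^\mu$ values.

\begin{definition}
A vector-valued function $g$ on $D$ is called additive (with memory $\mu$) if $g(\xi)=\sum_{s=1}^Ng_s(\xi_{[s]})$ for some functions $g_1,\dots,g_N$.
\end{definition}
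Sums and linear images of additive functions are additive.

\paragraph{Structural restrictions.} The remaining assumptions concern the data, the rules and the objective.
\begin{enumerate}
\item[{\bf A.3.}] Each right-hand side has the form $b_t(\xi^t)=\sum_{s\le t}\beta^t_s(\xi_{[s]})$.
\item[{\bf A.4.}] Each rule has the form $x_t(\xi^t)=\sum_{s\le t}u^t_s(\xi_{[s]})$. The design vector $u$ lists the values of all the functions $u^t_s$, so it has at most $nN^2d^\mu$ entries.
\item[{\bf A.5.}] The cost $f(u)$ is convex and efficiently computable.
\end{enumerate}

\subsection{Processing the constraints}\label{sec:proof}

Call $\xi\in D$ a {\sl test trajectory} if, for some window, all entries of $\xi$ outside that window equal $1$. The set $T$ of test trajectories has at most $Nd^\mu$ elements. We need one observation.

\begin{lemma}\label{lem}
Let $g$ be additive, let $Y\subset D$ be nonempty, and put
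\[
G_s(\xi)=\min_{\eta\in Y}\,g(\xi_1,\dots,\xi_s,\eta_{s+1},\dots,\eta_N),\qquad s=0,\dots,N.
\]
Then in the telescoping identity
\begin{equation}\label{tel}
g=G_N=G_0+\sum_{s=1}^N(G_s-G_{s-1})
\end{equation}
the increment $G_s-G_{s-1}$ depends on $\xi_{[s]}$ only.
\end{lemma}
{\bf Proof.} The terms $g_r$ with $r<s$ involve only $\xi_1,\dots,\xi_{s-1}$, so they come out of both minima and cancel. The terms with $r\ge s$ involve no stage before the $s$-th window. Neither minimum involves $\xi_{s+1},\dots,\xi_N$. \eop

\begin{proposition}\label{prop}
An additive function $g$ is nonnegative on $D$ if and only if there are nonnegative functions $w_1,\dots,w_N$ such that
\begin{equation}\label{cert}
g(\xi)=\sum_{s=1}^Nw_s(\xi_{[s]})\qquad\mbox{for all }\xi\in T.
\end{equation}
\end{proposition}
{\bf Proof.} {\sl Only if.} Apply Lemma \ref{lem} with $Y=D$. Then $G_s(\xi)$ is the minimum of $g$ over the trajectories that start with $\xi^s$. These sets shrink as $s$ grows, so $0\le G_1\le\dots\le G_N$. By (\ref{tel}), the nonnegative functions $w_1=G_1$ and $w_s=G_s-G_{s-1}$, $s\ge2$, satisfy (\ref{cert}), even on all of $D$.

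{\sl If.} The function $h(\xi)=g(\xi)-\sum_sw_s(\xi_{[s]})$ is additive and vanishes on $T$. Apply Lemma \ref{lem} to $h$ with $Y=\{(1,\dots,1)\}$. The constant term in (\ref{tel}) is $h(1,\dots,1)=0$, and the $s$-th increment is
\[
h(\xi_1,\dots,\xi_s,1,\dots,1)-h(\xi_1,\dots,\xi_{s-1},1,\dots,1).
\]
By the lemma, it does not change when the entries before the $s$-th window are set to $1$. Both arguments are then test trajectories, so the increment is zero. Hence $h=0$ on $D$, and $g$ is a sum of nonnegative functions. \eop

Now let $\sigma_u(\xi)$ be the vector of all slacks in (\ref{con}), that is, the vector with blocks
\[
b_t(\xi^t)-\sum_{\tau\le t}A^{t\tau}x_\tau(\xi^\tau),\qquad t=1,\dots,N.
\]
It has at most $mN$ entries. By {\bf A.3--4}, it is additive in $\xi$ and affine in $u$. Consider the system
\begin{equation}\label{sys}
\sigma_u(\xi)=\sum_{s=1}^Nw_s(\xi_{[s]})\quad\forall\xi\in T,\qquad\quad w\ge0,
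\end{equation}
where the additional variables $w$ are the values of $w_1,\dots,w_N$. We have arrived at the discrete half of the result of \cite{GJN}.

\begin{theorem}\label{thm1}
Under {\bf A.1--4}, a vector $u$ defines a feasible policy if and only if it extends to a solution $(u,w)$ of the linear system (\ref{sys}). The system has at most $(m+n)N^2d^\mu$ variables and at most $3mN^2d^\mu$ inequalities, an equation counting as two.
\end{theorem}
{\bf Proof.} Feasibility means that $\sigma_u\ge0$ on $D$, so the equivalence is Proposition \ref{prop} with $g=\sigma_u$. The numbers of scalar equations, of entries of $w$ and of sign conditions are each at most $mN\cdot Nd^\mu$. \eop

The system is written down by substituting the test trajectories into (\ref{con}), which takes a number of operations polynomial in $m,n,N,d^\mu$. Thus, {\sl under {\bf A.1--5}, an optimal CDDR is found by minimizing the convex function $f(u)$ subject to (\ref{sys}), a problem of polynomial size when $\mu$ is fixed.}

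\subsection{Modifications}\label{sec:mod}

This subsection is not needed for the theorems. It shows that the remaining reformulations in \cite[Section 2]{GJN} also follow.

We used only that the slack is additive in $\xi$ and affine in the design variables. This stays true when some of the $\beta^t_s$ are design variables. It stays true when the matrices $A^{t\tau}$ depend on $\xi_{[\tau]}$ and each $x_\tau$ is a function of $\xi_{[\tau]}$ alone. To minimize the worst case of $\max_{\ell\le L}\sum_tc_{t\ell}^Tx_t(\xi^t)$, append the $L$ entries $\omega-\sum_tc_{t\ell}^Tx_t(\xi^t)$ to the slack and minimize the new variable $\omega$.

The Dynamic Programming system of \cite{GJN} can be recovered as well. Let $g=\sum_sg_s$ be additive and nonnegative, and write $g=\sum_sw_s$ on $D$ with $w_s\ge0$, as in the proof of Proposition \ref{prop}. Put
\[
z_s=\sum_{r<s}(g_r-w_r)=\sum_{r\ge s}(w_r-g_r),\qquad s=1,\dots,N+1.
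\]
The first sum involves no stage $\ge s$, and the second no stage $\le s-\mu$. Since $D$ is a product, $z_s$ depends only on the at most $\mu-1$ stages in between. Moreover,
\[
z_1\le0,\qquad z_{N+1}=0,\qquad z_s\ge-g_s+z_{s+1}\quad(1\le s\le N).
\]
Conversely, adding up these inequalities gives $g\ge0$. For the slack of stage $t$, with $t$ in place of $N$, they are the inequalities (2.8) and (2.9) of \cite{GJN}. They are convex constraints whenever the $-g_s$ are convex in the design variables. With memory $\mu+1$, this covers the nonlinear constraints of \cite[Section 2.3]{GJN}.

\section{Rules of fixed memory under polytopic uncertainty}\label{sec:poly}

\subsection{The problem}

The disturbances are now vectors $\zeta_t$, and the assumptions of \cite{GJN} take the following form.
\begin{enumerate}
\item[{\bf B.1.}] The trajectory $\zeta$ ranges over $\Delta=\Delta_1\times\dots\times\Delta_N$. Here $\Delta_t=\Conv\{\chi_{t1},\dots,\chi_{td_t}\}$ affinely spans $\bR^{\nu_t-1}$, so that $\nu_t\le d_t$.
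\item[{\bf B.2.}] A policy is feasible if (\ref{con}), with $\zeta$ in place of $\xi$, holds for all $\zeta\in\Delta$.
\item[{\bf B.3.}] Each $b_t(\zeta^t)$ is {\sl poly-affine with memory $\mu$}. That is, it is a sum over $s\le t$ of functions of $\zeta_{[s]}$ which are affine in each $\zeta_r$ separately.
\item[{\bf B.4.}] Each rule $x_t(\zeta^t)$ is poly-affine with memory $\mu$.
\end{enumerate}
Fix a basis of the $\nu_r$-dimensional space of affine functions of each $\zeta_r$, for instance barycentric coordinates as in \cite{GJN}. The products with one basis function for each stage of the $s$-th window form a basis of the separately affine functions of $\zeta_{[s]}$. There are at most $d^\mu$ such products. The design vector $v$ lists the coefficients of the rules in these bases, so it has at most $nN^2d^\mu$ entries.
\begin{enumerate}
\item[{\bf B.5.}] The cost $f(v)$ is convex and efficiently computable.
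\end{enumerate}

\subsection{Processing the constraints}\label{sec:proof2}

Let $\sigma_v(\zeta)$ be the vector of all slacks, which is affine in $v$. For $\xi\in D$ put $\chi[\xi]=(\chi_{1\xi_1},\dots,\chi_{N\xi_N})$. We write the same system as before:
\begin{equation}\label{sys2}
\sigma_v(\chi[\xi])=\sum_{s=1}^Nw_s(\xi_{[s]})\quad\forall\xi\in T,\qquad\quad w\ge0.
\end{equation}

\begin{theorem}\label{thm2}
Under {\bf B.1--4}, a vector $v$ defines a feasible policy if and only if it extends to a solution $(v,w)$ of the linear system (\ref{sys2}). The size bounds of Theorem \ref{thm1} hold for this system.
\end{theorem}
{\bf Proof.} Given $\zeta\in\Delta$, write each $\zeta_t$ as a convex combination $\sum_jp_{tj}\chi_{tj}$. Since $\sigma_v$ is affine in each $\zeta_t$,
\[
\sigma_v(\zeta)=\sum_{\xi\in D}p_{1\xi_1}\cdots p_{N\xi_N}\,\sigma_v(\chi[\xi]).
\]
So $v$ is feasible if and only if $g(\xi)=\sigma_v(\chi[\xi])$ is nonnegative on $D$. By {\bf B.3--4}, $g$ is a sum of functions of single windows, and Proposition \ref{prop} applies. The count is unchanged. \eop

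Again the system is built by substitution, in a number of operations polynomial in $m,n,N,d^\mu$. Thus, {\sl under {\bf B.1--5}, an optimal poly-affine rule is found by minimizing $f(v)$ subject to (\ref{sys2}).}

\section{An illustration and a comparison}\label{sec:ill}

\subsection{An affine constraint on a box}

Let $\mu=1$ and $\Delta_t=[0,1]$, with $\chi_{t1}=0$ and $\chi_{t2}=1$, and consider one slack $a_0+\sum_sa_s\zeta_s$. The test trajectories correspond to the origin and the unit vectors. System (\ref{sys2}) amounts to
\[
a_0=\sum_sw_s(1),\qquad a_s=w_s(2)-w_s(1)\quad(1\le s\le N),\qquad w\ge0.
\]
It is solvable exactly when $a_0\ge\sum_s\max(0,-a_s)$, which is the usual robust counterpart. The example also shows that the variables $w$ cannot be dropped: the slack $1-\zeta_1-\zeta_2$ is nonnegative along all test trajectories, but not on the box.

\subsection{Comparing the proofs}

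The proof in \cite{GJN} is already elementary, and the two proofs are related. For $Y=D$, the function $G_s$ is the slack accumulated up to stage $s$ plus a Bellman function. The passage from $\Delta$ to the scenario trajectories is also the one used there.

The difference is that the system of \cite{GJN} has to carry out the Bellman recursion. For this, the constraints are regrouped window by window (the variables $y$ of \cite{GJN}), and value functions on the overlaps of the windows are chained by inequalities (the variables $z$). In the polytopic case, the rule is first converted into a discrete one through further variables and linking equations. In our proof the partial minima serve only as a witness, and we never use the recursion they satisfy. Since (\ref{sys}) and (\ref{sys2}) involve only values of the slack, the regrouping, the chain of inequalities and the conversion all disappear. What replaces them is the second use of Lemma \ref{lem}.

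One could also start from a splitting lemma of the type of \cite[Lemma 3]{GNS}. That route takes an induction over the blocks, and then a separate argument to express the resulting identity on $D$ by polynomially many equations. Lemma \ref{lem} does both jobs at once.

The simplification concerns the proof and the description of the system. The rows of (\ref{sys}) are in general denser than those in \cite{GJN}, and we make no claim about solver times. When sparsity matters, the original system is available through Section \ref{sec:mod}.

\end{document}
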